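# The cost of controllable sojourn times in a two-level Markov decision process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wan and Cao showed that a two-level Markov decision process (MDP) splits into a few ordinary MDPs when upper-level state changes reset the lower level and upper-level sojourn times cannot be controlled. We keep the resets and study the cost of dropping the second assumption. The upper level may use the history of its own states, but it does not see the lower level. Let $\kappa$ bound the factor by which actions can change the rate of leaving an upper-level state, so that $\kappa=1$ is the case of Wan and Cao. For every $\kappa>1$ it is undecidable whether a stationary policy is optimal, even for one system with two upper-level states in which only the reset distribution varies. An approximate decomposition survives. For rewards in $[0,1]$, an $\varepsilon$-optimal policy is obtained from one upper-level MDP and $\kappa^{O(1/\varepsilon)}$ lower-level MDPs per upper-level state. The time is $\kappa^{O(1/\varepsilon)}$ times a polynomial in the input length, $1/\varepsilon$ and the longest mean sojourn time. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor, uniformly for $1<\kappa\le 2$.

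*Keywords:* Markov decision processes; Two-level systems; Time aggregation; Sojourn times; Undecidability; Approximation schemes

## 1. Introduction

A two-level MDP has an upper-level state, the *mode*, and a lower-level state, the *setting*. Both levels make decisions, but the mode evolves on its own and its controller does not see the setting. One mode action therefore serves a whole group of states, which takes the problem outside standard MDP theory. Hierarchical models are often treated by letting the lower level run much faster than the upper level and accepting a limiting or approximate solution. See Chang, Fard, Marcus, and Shayman (2003) and, for singular perturbations, Abbad, Filar, and Bielecki (1992).

Wan and Cao (2006) obtained an exact solution with no separation of time scales. They assume that (i) the sojourn time of a mode cannot be controlled, and (ii) the distributions available for the first setting of a new mode do not depend on the last setting of the old one. The problem then splits into lower-level MDPs and one upper-level MDP, which is solved by time aggregation (Cao, Ren, Bhatnagar, Fu, & Marcus, 2002). They observe that their policy improvement step breaks down without (i). This leaves open whether another method succeeds, at least when (i) fails only slightly, as when maintenance has a small effect on the life of a machine.

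We address this question for the long-run average reward. Under (i) and (ii), stationary policies are optimal. Without (i), it can pay the upper level to use the time since the last mode change. We therefore optimize over all policies in which the upper level sees only modes. Our results do not concern the finite search for the best stationary policy.

The closest earlier results are on control without observations. Madani, Hanks, and Condon (2003) derived the undecidability of such problems from that of probabilistic automata. Our model differs in two ways. First, our uninformed controller has no effect on how the hidden setting moves during a sojourn; it affects only when the sojourn ends. Second, the controller that does move the setting sees everything. Chatterjee and Doyen (2021) study a stopping time of given mean whose distribution is chosen without observing the process. For MDPs they prove hardness for the Positivity problem of linear recurrences, and they give an approximation in exponential space. For our model we obtain undecidability and matching bounds for approximation.

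The paper makes three contributions. First, for any two distinct rational probabilities of keeping a mode, it is undecidable whether a stationary policy is optimal. So no tolerance in (i), however small, allows a general exact optimality test. Second, we extend the decomposition, in approximate form, to controllable sojourn times. Each mode then needs $\kappa^{O(1/\varepsilon)}$ lower-level MDPs. Precomputing a list of local policies goes back to Parr (1998) and Hauskrecht, Meuleau, Kaelbling, Dean, and Boutilier (1998). Their lists cover the values of exit states, whereas ours covers sojourn-time distributions. Third, under the Exponential Time Hypothesis and for $1<\kappa\le2$, no algorithm improves this exponent by more than a constant factor.

## 2. The two-level MDP

There are $M\ge2$ modes, and mode $i$ has $N_i$ settings. The state in period $t=0,1,\dots$ is $(X_t,Y_t)$, and state $(i,j)$ earns $f_i(j)\in[0,1]$. In that state the upper level picks an action $\alpha$ available in mode $i$, and the next mode is $m$ with probability $r^\alpha_{i,m}$. The lower level then acts, knowing $m$:

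- If $m=i$, it picks an action $a$, and the next setting is $j'$ with probability $s^a_{j,j'}$. The mode is suppressed in this notation.
- If $m\ne i$, it picks an *entry distribution* $\theta$, from which the first setting of mode $m$ is drawn.

All sets of choices are finite, and all data are rational.

In a *policy*, the upper-level action is a function of $X_0,\dots,X_t$, and the lower-level choice is a function of the whole history. A policy is *stationary* if the former depends only on $X_t$ and the latter only on $(X_t,Y_t,X_{t+1})$. From a fixed initial state, the *gain* of a policy is

$$\liminf_{n\to\infty}\frac1n\,E\sum_{t<n}f_{X_t}(Y_t).$$

Let $\eta^*$ be the supremum of the gains. A policy is *optimal* if its gain is $\eta^*$.

**Assumption 2.1.** Always $0<r^\alpha_{i,i}<1$. Under every stationary policy, the transition matrix of the modes is irreducible, and so is the transition matrix of the settings within each mode.

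These are the regularity conditions of Wan and Cao (2006).

**Assumption 2.2.** At a change from mode $i$ to mode $m$, the set $\Theta_{i,m}$ of available entry distributions does not depend on the old setting.

This reset condition is their Assumption 2.7. For $M=2$ it coincides with their stronger Assumption 2.5.

Their remaining condition, Assumption 2.4 in their numbering, is that $r^\alpha_{i,i}$ does not depend on $\alpha$. To measure its failure, put $\zeta_i=\max_\alpha r^\alpha_{i,i}$. For rational $\kappa\ge1$, the MDP has *rate ratio at most $\kappa$* if

$$\zeta_i^{\kappa}\le r^\alpha_{i,i}\le\zeta_i\qquad\text{for all }i,\alpha. \tag{1}$$

Thus the leaving rates $-\ln r^\alpha_{i,i}$ of one mode differ by a factor of at most $\kappa$. Rates of different modes are not compared.

Let $T=\max_i1/(1-\zeta_i)$ be the longest mean sojourn time. Let $|I|$ be the bit length of the input, including $\kappa$ and a rational accuracy $\varepsilon\in(0,1)$.

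When $\kappa=1$, Section 3.2 of Wan and Cao (2006) shows that the optimality equation of the fully observed MDP has a maximizing mode action that is independent of the setting. A stationary policy is then optimal, and linear programming finds one in polynomial time. Our first result shows that this does not extend to any $\kappa>1$.

**Theorem 2.3.** *Fix rationals $0<z_1<z_0<1$. There is a two-level MDP with two modes and 179 states, fully specified except for the single entry distribution $\theta$ of mode 1, with the following properties. It satisfies Assumptions 2.1 and 2.2. Its only upper-level decision is whether mode 1 is kept with probability $z_0$ or $z_1$. Given a rational $\theta$, it is undecidable whether some stationary policy is optimal, and it is undecidable whether $\eta^*>1/2$.*

Once an error is allowed, the effort grows gradually with $\kappa$.

**Theorem 2.4.** *Suppose that Assumptions 2.1 and 2.2 hold and that the rate ratio is at most $\kappa$. One can find a number $\hat\eta$ with $\hat\eta\le\eta^*\le\hat\eta+\varepsilon$, and a policy with gain at least $\hat\eta$, by solving one upper-level MDP and, for each mode $m$, at most $\kappa^{O(1/\varepsilon)}$ finite-horizon MDPs on its $N_m$ settings. The total time is*

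$$\kappa^{O(1/\varepsilon)}\,(|I|+T+1/\varepsilon)^{O(1)}.$$

*The implied constants are absolute.*

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$ (Impagliazzo & Paturi, 2001).

**Theorem 2.5.** *Assume ETH. For every $D>0$ there is $c>0$ such that the following holds for every rational $\kappa\in(1,2]$. No algorithm computes $\eta^*$ to within a given $\varepsilon$ in time*

$$O\big(\kappa^{c/\varepsilon}(|I|+T+1/\varepsilon)^{D}\big)$$

*for all two-mode MDPs that satisfy Assumptions 2.1 and 2.2 and have rate ratio at most $\kappa$.*

The class of MDPs grows with $\kappa$. Hence, under ETH, the factor $2^{O(1/\varepsilon)}$ in Theorem 2.4 cannot be replaced by $2^{o(1/\varepsilon)}$ for any fixed $\kappa>1$.

## 3. The sojourns of the two-level MDP

### 3.1. The aggregation of a sojourn

The *age* is the number of periods since the current mode began. During a sojourn the upper level learns only that the sojourn has not ended. Its behavior is therefore a *schedule* $\sigma=(\alpha_0,\alpha_1,\dots)$, where $\alpha_t$ is used at age $t$. Treating a function of the age as one semi-Markov action is a standard device; see, e.g., Ghosh and Saha (2014).

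In mode $m$, a schedule determines the survival probabilities, the mean sojourn time and the distribution of the next mode $m'\ne m$:

$$w_t(\sigma)=\prod_{l<t}r^{\alpha_l}_{m,m},\qquad \tau(\sigma)=\sum_{t\ge0}w_t(\sigma),\qquad \tilde r_{m'}(\sigma)=\sum_{t\ge0}w_t(\sigma)r^{\alpha_t}_{m,m'}.$$

A *rule* $\varphi$ assigns a lower-level action to each age and setting. If $S_t$ is its transition matrix at age $t$, put

$$u_t(\theta,\varphi)=\theta S_0\cdots S_{t-1}f_m\in[0,1].$$

Mode changes do not depend on settings, so the expected reward of the sojourn is $\sum_tw_t(\sigma)u_t(\theta,\varphi)$. Its maximum over rules is $H(\theta,\sigma)=\theta V_0$, where $V$ is the unique bounded solution of

$$V_t(j)=f_m(j)+r^{\alpha_t}_{m,m}\max_a\sum_{j'}s^a_{j,j'}V_{t+1}(j'). \tag{2}$$

This is a discounted optimality equation with contraction modulus at most $\zeta_m$. History-dependent lower-level choices cannot exceed $H(\theta,\sigma)$ (Puterman, 1994, Chapter 6).

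Call $(i,m)$ an *entry* if $i\ne m$ and $r^\alpha_{i,m}>0$ for some $\alpha$. Suppose that a number $\eta\ge0$ and a function $g$ on entries satisfy

$$H(\theta,\sigma)-\eta\,\tau(\sigma)+\sum_{m'}\tilde r_{m'}(\sigma)\,g(m,m')\le g(i,m) \tag{3}$$

for every entry $(i,m)$, every $\theta\in\Theta_{i,m}$ and every schedule $\sigma$ of mode $m$. We show that no gain exceeds $\eta$.

Fix a policy. Let $t_1<t_2<\cdots$ be the periods after period 0 in which new modes begin. Let $e_k$ be the entry at $t_k$, and let $R_k$ be the reward in $[t_k,t_{k+1})$. The history $\mathcal F_k$ up to $X_{t_k}$, excluding $Y_{t_k}$, determines the schedule and the entry distribution of that sojourn. By (3),

$$E\big[R_k-\eta(t_{k+1}-t_k)+g(e_{k+1})-g(e_k)\mid\mathcal F_k\big]\le0 .$$

Multiply by the indicator of $\{t_k<n\}$, which is $\mathcal F_k$-measurable and vanishes for $k\ge n$. Then take expectations and sum over $k$. The first $t_k\ge n$ has mean at most $n+T$, the reward before $t_1$ has mean at most $T$, and rewards are nonnegative. Hence

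$$E\sum_{t<n}f_{X_t}(Y_t)\le T+\eta(n+T)+2\max|g|.$$

Dividing by $n$ gives the following.

**Proposition 3.1.** *If $\eta\ge0$ and $g$ satisfy (3), then $\eta^*\le\eta$.*

### 3.2. Systems with two modes

Both lower bounds use MDPs of the following form, which we call *simple*.

- Mode 1 has one entry distribution $\theta$ and two mode actions, with $r^0_{1,1}=z_0>r^1_{1,1}=z_1$.
- Mode 2 has one setting, reward $1/2$, and one action, with $r_{2,2}=1/2$.

A simple MDP satisfies Assumption 2.2. It satisfies Assumption 2.1 if all $s^a_{j,j'}$ are positive.

In mode 1 we use the *centered reward* $F=2f_1-1\in[-1,1]$. Its optimal total over a sojourn is $G(\sigma)=2H(\theta,\sigma)-\tau(\sigma)$, which is given by (2) with $F$ in place of $f_1$.

Using $\sigma$ and an optimal rule in every sojourn of mode 1 gives the gain $(H(\theta,\sigma)+1)/(\tau(\sigma)+2)$, by the renewal reward theorem. If $\eta$ is the supremum of these gains, then (3) holds with $g(2,1)=0$ and $g(1,2)=1-2\eta$. So $\eta^*=\eta$. A stationary policy uses a constant schedule, and for a constant schedule (2) has a stationary optimal rule. This proves:

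**Proposition 3.2.** *In a simple MDP,*

$$\eta^*=\frac12+\sup_\sigma\frac{G(\sigma)}{2(\tau(\sigma)+2)}. \tag{4}$$

*Restricting $\sigma$ to the two constant schedules gives the best stationary gain.*

Put $\Delta=z_0-z_1$. For $a,\alpha\in\{0,1\}$,

$$(-1)^a(z_\alpha-z_a)=-\Delta\,\mathbf 1[\alpha\ne a]. \tag{5}$$

Suppose that the lower level collects the centered reward $-(-1)^az_a$ at age $t$ and $(-1)^a$ at age $t+1$. Since $w_{t+1}=z_{\alpha_t}w_t$, the pair is worth $-\Delta w_t\mathbf 1[\alpha_t\ne a]$. We call it a *bet* on $\alpha_t=a$. A correct bet is free and a wrong one has a cost. Thus the sojourn time alone can force the informed lower level to agree with the uninformed upper level.

### 3.3. A numerical example

Let mode 1 alternate between two settings with centered rewards $1$ and $-1$, starting in the first. If the mode is kept with probability $z$ at even ages and $z'$ at odd ages, then $G=(1-z)/(1-zz')$ and $\tau=(1+z)/(1-zz')$. For $z_0=0.9$ and $z_1=0.5$, the stationary gains are $0.522$ and $0.583$ to three decimals. The choice $(z,z')=(0.5,0.9)$ gains $0.596$, so no stationary policy is optimal.

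## 4. The undecidability of exact control

### 4.1. The automaton

We use Theorem 1(d) of Rote (2024) in the following form.

**Lemma 4.1** (Rote). *Let $y$ be the first unit column vector of $\mathbb R^{28}$ with $1/28$ subtracted from every entry. There are fixed rational stochastic $28\times28$ matrices $A_0,A_1$ for which the following problem is undecidable: given a rational probability row vector $x$, is $xA_{v_1}\cdots A_{v_k}y>0$ for some binary word $v_1\cdots v_k$, $k\ge0$?*

Inputs with $xy>0$ are trivial, so we assume $xy\le0$.

We first let an infinite word mark where a finite word ends. Let $Q$ consist of a state *end* and the states $(p,\mathrm{ask})$, $(p,\mathrm{read})$, $(p,\mathrm{pay})$ for $1\le p\le28$. Thus $|Q|=85$. Define stochastic matrices $P_0,P_1$ on $Q$ as follows.

- From $(p,\mathrm{ask})$, $P_0$ leads to $(p,\mathrm{read})$ and $P_1$ leads to $(p,\mathrm{pay})$.
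- From $(p,\mathrm{read})$, $P_a$ leads to $(p',\mathrm{ask})$ with probability $A_a(p,p')$.
- From $(p,\mathrm{pay})$ and from *end*, both lead to *end*.

Let $b(p,\mathrm{pay})=y_p$ and $b=0$ elsewhere. Let $\tilde x$ put mass $x_p$ on $(p,\mathrm{ask})$. For a schedule $\sigma$, define $\xi_t=\tilde xP_{\alpha_1}\cdots P_{\alpha_t}b$.

If $\alpha_t=0$ for all odd $t$, then every $\xi_t$ is zero. Otherwise $\alpha_1\alpha_2\cdots$ begins with $0v_10v_2\cdots0v_k1$ for a unique word $v$, and

$$\xi_{2k+1}=xA_{v_1}\cdots A_{v_k}y,\qquad \xi_t=0\quad(t\ne2k+1). \tag{6}$$

### 4.2. The lower level

We build a simple MDP in which the lower level feeds letters to this automaton and must bet that each letter is the next mode action.

The settings of mode 1 are the pairs $(j,e)$ with $j\in Q\cup\{B_0,B_1,W,Z\}$ and $e=\pm1$. There are 178 of them. With $\mu=\Delta/8$ and $q\in Q$, the centered rewards are

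$$F(q,e)=e\mu b(q),\qquad F(B_a,e)=-e(-1)^az_a/2,\qquad F(W,e)=e,\qquad F(Z,e)=0.$$

At each step within mode 1, the next setting is drawn uniformly from all 178 settings with probability $1/2$. Otherwise it is drawn as follows.

- $(Z,e)$ and $(W,e)$ move to $(Z,e)$.
- $(B_a,e)$ moves to $(W,(-1)^ae)$.
- At $(q,e)$ the lower level picks $a\in\{0,1\}$. The setting moves to $(B_a,+1)$ with probability $1/2$, and to $(q',e)$ with probability $P_a(q,q')/2$.

The entry distribution puts mass $\tilde x(q)$ on $(q,+1)$. Nothing else depends on $x$.

The uniform draw ensures Assumption 2.1. The signs $e$ make its contribution cancel, much as in Turakainen's (1969) passage from signed to stochastic matrices.

Fix a schedule. Let $U_t$ be the bounded solution of

$$U_t=b+\tfrac14z_{\alpha_t}P_{\alpha_{t+1}}U_{t+1}.$$

Since $|b|\le1$, we have $|U_t|\le4/3$. We claim that the centered version of (2) is solved by

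$$V_t(Z,e)=0,\qquad V_t(W,e)=e,\qquad V_t(B_a,e)=-\frac{e\Delta}{2}\mathbf 1[\alpha_t\ne a],\qquad V_t(q,e)=e\mu U_t(q).$$

These values are odd in $e$, so the uniform draw contributes zero. The equations at $Z$ and $W$ follow at once. At $(B_a,e)$ the right side of (2) is $\frac e2(-1)^a(z_{\alpha_t}-z_a)$, which equals the claimed value by (5). At $(q,e)$, action $a$ gives the expected next value

$$-\frac\Delta8\mathbf 1[a\ne\alpha_{t+1}]+\frac{e\mu}4(P_aU_{t+1})(q).$$

The second term has absolute value at most $\Delta/24$. Changing $a$ therefore changes it by at most $\Delta/12<\Delta/8$. So the maximum is attained at $a=\alpha_{t+1}$ for every $(q,e)$, and (2) reduces to the recursion for $U_t$. This proves the claim.

By uniqueness in (2),

$$G(\sigma)=\mu\tilde xU_0=\mu\sum_{t\ge0}4^{-t}w_t(\sigma)\,\xi_t. \tag{7}$$

By (6), the constant schedule 0 has $G=0$, and the constant schedule 1 has $G=\mu z_1xy/4\le0$. The best stationary gain is therefore exactly $1/2$. By (4), (6) and (7), $\eta^*>1/2$ if and only if $xA_{v_1}\cdots A_{v_k}y>0$ for some word $v$. Lemma 4.1 now gives Theorem 2.3. ∎

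In this construction the setting is redrawn once every two periods on average, while $z_0$ and $z_1$ may be arbitrarily close to 1. So the problem stays undecidable however slowly mode 1 is left compared with the motion of its settings.

## 5. The approximate decomposition

### 5.1. A net of densities

A change of variable will turn every schedule into a monotone density. We therefore need a small net for such densities. The case $\kappa\ge2$ below is the geometric-grid argument of Birgé (1987). The case $\kappa<2$ uses the lower envelope to make the exponent vanish linearly as $\kappa\to1$.

**Lemma 5.1.** *For $\kappa\ge1$ and $0<\varepsilon<1$ there is a list of at most $\kappa^{O(1/\varepsilon)}$ rational step functions with the following property. Every nondecreasing probability density $\psi$ on $(0,1]$ with $x^{\kappa-1}\le\psi(x)\le\kappa$ is within $\varepsilon$ of a member of the list in $L^1$.*

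We use the fact that there are $\binom{2k}k\le4^k$ nonincreasing sequences of length $k$ in $\{0,\dots,k\}$.

*Case 1: $\kappa\le1+\varepsilon/2$.* Here $\|\psi-1\|_1=2\int(\psi-1)^+\le\varepsilon$, so one function suffices.

*Case 2: $1+\varepsilon/2<\kappa<2$.* Put $\Gamma=(\kappa-\psi)/(\kappa-1)$, extended by zero beyond 1. It is nonincreasing, and $0\le\Gamma(x)\le1+\ln(1/x)$ on $(0,1]$. Write

$$\Gamma=\sum_{j\ge0}\Gamma_j,\qquad \Gamma_j=\min\{1,(\Gamma-j)^+\}.$$

Each $\Gamma_j$ is nonincreasing, takes values in $[0,1]$, and vanishes beyond $e^{1-j}\le\lambda_j:=3(2/5)^j$.

Let $K=2^J$ be the least power of two with $K\ge32(\kappa-1)/\varepsilon$. Then $K<64(\kappa-1)/\varepsilon$. For $j\le J$, cut $(0,\lambda_j]$ into $k_j=2^{J-j}$ equal cells. On each cell, replace $\Gamma_j$ by its value at the right end, rounded down to a multiple of $1/k_j$. The $L^1$ error is at most $2\lambda_j/k_j$, and there are at most $4^{k_j}$ possible results. For $j>J$, replace $\Gamma_j$ by zero. The total error is at most

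$$\frac6K\sum_{j\ge0}(4/5)^j+2(2/5)^J\le\frac{32}K\le\frac{\varepsilon}{\kappa-1}.$$

This approximates $\psi=\kappa-(\kappa-1)\Gamma$ within $\varepsilon$. There are at most $4^{2K}$ results, which is $\kappa^{O(1/\varepsilon)}$ because $\kappa-1\le2\ln\kappa$.

*Case 3: $\kappa\ge2$.* Put $\Gamma(x)=\psi(1-x)$ on $[0,1)$ and $\Gamma=0$ on $[1,\infty)$. Let $\delta=\varepsilon/4$ and $c_k=(1+\delta)^k-1$. Let $K$ be least with $c_K\ge\kappa$, so that $K=O(\varepsilon^{-1}\ln\kappa)$. Put $x_k=c_k/\kappa$ and $d_k=x_k-x_{k-1}$. Then $x_K\ge1$, $d_1=\delta/\kappa$ and $d_{k+1}=(1+\delta)d_k$.

On $[x_{k-1},x_k)$, for $1\le k\le K$, let $\hat\Gamma$ be the largest $c_l\le\Gamma(x_k)$. Then $\hat\Gamma\le\Gamma$, and there are at most $4^K$ possible functions $\hat\Gamma$. Put $\Sigma=\sum_kd_k\Gamma(x_k)$. Monotonicity gives

$$1\le\sum_kd_k\Gamma(x_{k-1})\le\delta+(1+\delta)\Sigma.$$

Since $c_{l+1}=(1+\delta)c_l+\delta$, and only cells with $x_k<1$ contribute to $\Sigma$, we also have $\Sigma\le(1+\delta)\int\hat\Gamma+\delta$. Therefore

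$$\int\hat\Gamma\ge\frac{1-2\delta-\delta^2}{(1+\delta)^2}\ge1-4\delta,$$

and $\|\Gamma-\hat\Gamma\|_1\le\varepsilon$. ∎

In every case the list is generated by enumerating monotone integer sequences, in time polynomial in $|I|$ and $1/\varepsilon$ per member.

### 5.2. The lower-level problem

Fix a mode $m$ and write $\zeta=\zeta_m$. Let $L=\lceil T\rceil\lceil\log_2(2/\varepsilon)\rceil$, so that $\zeta^L\le\varepsilon/2$. The intervals $I_t=(\zeta^{t+1},\zeta^t]$ partition $(0,1]$. For a schedule $\sigma$, put

$$p_t=\frac{w_t(\sigma)}{\tau(\sigma)},\qquad \psi(x)=\frac{p_t}{(1-\zeta)\zeta^t}\quad(x\in I_t).$$

Then $\int_{I_t}\psi=p_t$, so $\psi$ is a probability density. It is nondecreasing because $w_t/\zeta^t$ is nonincreasing in $t$.

By (1), $\zeta^{\kappa t}\le w_t\le\zeta^t$. Summing and using $1-\zeta^\kappa\le\kappa(1-\zeta)$ gives $1/\kappa\le(1-\zeta)\tau\le1$. Hence, for $x\in I_t$,

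$$x^{\kappa-1}\le\zeta^{(\kappa-1)t}\le\psi(x)\le\kappa .$$

So Lemma 5.1 applies to $\psi$.

Take the list of that lemma for accuracy $\varepsilon/2$. For each member $\hat\psi$, put $\hat p_t=\int_{I_t}\hat\psi$ and solve

$$\max_\varphi\sum_{t<L}\hat p_t\,u_t(\theta,\varphi). \tag{8}$$

This is an MDP of horizon $L$ on the $N_m$ settings, with reward $\hat p_tf_m$ at stage $t$. Backward induction gives one rule that is optimal for all $\theta$. Extend it arbitrarily to later ages, and let $\Phi_m$ be the set of these rules.

Given $\sigma$, choose $\hat\psi$ within $\varepsilon/2$ of $\psi$, and let $\varphi$ be its rule. Write $u_t=u_t(\theta,\varphi)$. Write $u_t^*$ for the corresponding values under a rule attaining $H(\theta,\sigma)$. Optimality in (8) gives

$$\sum_{t<L}p_t(u^*_t-u_t)\le\sum_{t<L}(p_t-\hat p_t)(u^*_t-u_t)\le\|\psi-\hat\psi\|_1\le\varepsilon/2.$$

Since $\psi$ is a nondecreasing density, also $\sum_{t\ge L}p_t=\int_0^{\zeta^L}\psi\le\zeta^L\le\varepsilon/2$. Adding these bounds and multiplying by $\tau(\sigma)$ proves:

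**Proposition 5.2.** *The set $\Phi_m$ has at most $\kappa^{O(1/\varepsilon)}$ rules. For every schedule $\sigma$ of mode $m$, some $\varphi\in\Phi_m$ satisfies, for all $\theta$,*

$$\sum_{t<L}w_t(\sigma)u_t(\theta,\varphi)\ge H(\theta,\sigma)-\varepsilon\tau(\sigma).$$

### 5.3. The upper-level problem

Only the lower-level rules have been approximated. The upper level keeps the true transition probabilities, so the error will not depend on how fast the modes mix.

Define a finite MDP $\mathcal U$ with two kinds of states. The first kind are the entries $(i,m)$. The second are the tuples $(m,\theta,\varphi,t)$, where $\theta\in\Theta_{i,m}$ for some entry $(i,m)$, $\varphi\in\Phi_m$ and $1\le t\le L$.

- At $(i,m)$, an action consists of $\theta\in\Theta_{i,m}$, $\varphi\in\Phi_m$ and a mode action $\alpha$. Here we set $t=0$.
- At $(m,\theta,\varphi,t)$, an action is a mode action $\alpha$.

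In both cases the reward is $u_t(\theta,\varphi)$ if $t<L$ and zero if $t=L$. The next state is $(m,\theta,\varphi,\min\{t+1,L\})$ with probability $r^\alpha_{m,m}$. It is the entry $(m,m')$ with probability $r^\alpha_{m,m'}$.

By Assumption 2.1, the entries form a strongly connected graph on the modes, and every age can be reached. So $\mathcal U$ is communicating. Its optimal gain is therefore a constant $\hat\eta$, and its optimality equation has a solution $g$. Linear programming gives $\hat\eta$ and a deterministic stationary policy that attains it (Puterman, 1994, Chapter 9).

This policy can be run in the two-level MDP from the first mode change on. The state of $\mathcal U$ is a function of the mode history, so both levels can track it. The lower level uses the selected $\theta$ and $\varphi$. Given the mode history, the true expected reward equals that of $\mathcal U$ at ages below $L$ and is nonnegative afterwards. The gain is thus at least $\hat\eta$.

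Conversely, fix an entry $(i,m)$, a distribution $\theta\in\Theta_{i,m}$ and a schedule $\sigma$. Take $\varphi$ from Proposition 5.2. The optimality equation of $\mathcal U$ gives an inequality for action $\alpha_t$ at each age $t$. Multiplying these by $w_t(\sigma)$ and summing over $t$ yields

$$\sum_{t<L}w_t(\sigma)u_t(\theta,\varphi)-\hat\eta\,\tau(\sigma)+\sum_{m'}\tilde r_{m'}(\sigma)g(m,m')\le g(i,m).$$

By Proposition 5.2, (3) holds with $\eta=\hat\eta+\varepsilon$. Proposition 3.1 then gives $\eta^*\le\hat\eta+\varepsilon$.

### 5.4. The combined algorithm

**Algorithm 1** (*Decomposition with controllable sojourn times*).

1. Generate the list of Lemma 5.1 for accuracy $\varepsilon/2$.
2. For each mode and each member of the list, solve (8). Record $u_t(\theta,\varphi)$ for all $t<L$ and all entry distributions $\theta$ of that mode.
3. Solve $\mathcal U$, and return $\hat\eta$ and the policy of Section 5.3.

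The MDP $\mathcal U$ has $\kappa^{O(1/\varepsilon)}(|I|+L)^{O(1)}$ states and actions. All its numbers have bit length polynomial in $|I|$, $L$ and $1/\varepsilon$. Since linear programs are solvable in polynomial time, Theorem 2.4 follows. ∎

At $\kappa=1$, Step 2 solves one MDP per mode. More generally, the algorithm is polynomial in $|I|$, $T$ and $1/\varepsilon$ as long as $\kappa-1=O(\varepsilon\log|I|)$.

## 6. The limit of the decomposition

### 6.1. The encoding of a formula

Fix $\kappa=1+d$ with $0<d\le1$. Take a 3-CNF formula on $n$ variables and an integer $3\le k\le n$. After padding, split the variables into $k$ groups of size $\ell=\lceil n/k\rceil$. Such grouping is standard in lower bounds from ETH (Lokshtanov, Marx, & Saurabh, 2011). Here the schedule will spell out an assignment, and the lower level will check it by bets.

An error-correcting code makes one wrong variable lose many bets. By Hoeffding's inequality, a Hamming ball of radius $2\ell$ covers at most a fraction $e^{-\ell}<2^{-\ell}$ of $\{0,1\}^{8\ell}$. Gilbert's greedy method therefore finds $2^\ell$ words at pairwise distance greater than $2\ell$, in time $2^{O(\ell)}$. Use them as codewords for the assignments to one group.

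Define a simple MDP with

$$h=\frac1{48k\ell},\qquad z_0=1-h,\qquad z_1=1-h-\frac{dh}2,\qquad \Delta=\frac{dh}2.$$

Its rate ratio is at most $\kappa$, because $z_0^\kappa\le(1-h)(1-dh)\le z_1$. Also $T=1/h$, and every schedule satisfies

$$w_t\ge1-\tfrac32ht\ge\tfrac12\quad(t\le16k\ell),\qquad \tau+2\le2/h. \tag{9}$$

Divide the odd ages $1,3,\dots,16k\ell-1$ into $k$ blocks of $8\ell$, one for each group. Let $\sigma^\gamma\in\{0,1\}^{8\ell}$ be the part of the schedule in the block of group $\gamma$.

A *test* is a set of three groups. An *answer* to a test is an assignment to these groups that satisfies every clause whose variables all lie in them. If some test has no answer, the formula is unsatisfiable and we stop. Otherwise mode 1 has the following settings:

- one setting for each test, with $\theta$ uniform on these;
- a path of $16k\ell$ settings for each test and each answer to it;
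- an absorbing sink.

At age 0 the lower level sees the test and picks an answer. It follows the corresponding path at ages $1,\dots,16k\ell$ and then enters the sink. For each of the three groups $\gamma$ of the test, the rewards on the path are bets that $\sigma^\gamma$ equals, bit by bit, the codeword of the answer's assignment to $\gamma$. Each bet occupies one odd age and the following even age. All other centered rewards are zero.

### 6.2. The gap

By (5), every answer has total centered reward at most zero. If the formula is satisfiable, let $\sigma$ carry the codewords of a satisfying assignment. Answering by that assignment wins every bet. So $G(\sigma)=0$ and $\eta^*=1/2$.

Suppose that the formula is unsatisfiable, and let $\sigma$ be any schedule. Decode each $\sigma^\gamma$ to a nearest codeword. The resulting assignment violates some clause, and that clause lies in some test. Every answer to this test differs from the decoded assignment in at least one of its groups $\gamma$.

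The answer's codeword for $\gamma$ is more than $2\ell$ from the decoded one and is no nearer to $\sigma^\gamma$. By the triangle inequality, it is more than $\ell$ from $\sigma^\gamma$. By (9), every answer to this test therefore loses at least $\Delta\ell/2$. The test is drawn with probability at least $k^{-3}$, so $G(\sigma)\le-\Delta\ell/(2k^3)$. By (4) and (9),

$$\eta^*\le\frac12-\frac{\Delta\ell h}{8k^3}=\frac12-\frac{d}{36864\,k^5\ell}\le\frac12-5\varepsilon,\qquad\text{where}\quad\varepsilon=\frac{d}{200000\,k^5\ell}.$$

It remains to meet Assumption 2.1. In mode 1, mix every transition row with the uniform distribution, giving the latter weight $\rho=\varepsilon h^2$. Under the same rule, the old and new settings can be coupled to agree up to age $t$ with probability at least $1-\rho t$. So $H(\theta,\sigma)$ changes by at most $\rho\sum_ttz_0^t\le\varepsilon$, and by (4) so does $\eta^*$.

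There are at most $k^3$ tests and at most $2^{3\ell}$ answers to each. We have therefore shown:

**Proposition 6.1.** *Fix a rational $\kappa\in(1,2]$. In time $2^{O(\ell)}n^{O(1)}$, with an absolute constant in $O(\ell)$, one can either find that the formula is unsatisfiable or construct a simple MDP with the following properties. It satisfies Assumptions 2.1 and 2.2, its rate ratio is at most $\kappa$, and $T=48k\ell$. Moreover, $\eta^*\ge\frac12-\varepsilon$ if the formula is satisfiable, and $\eta^*\le\frac12-4\varepsilon$ if it is not.*

An estimate of $\eta^*$ within $\varepsilon$ thus decides the formula.

Now fix $D$. There is a $D'$, depending only on $D$, such that the construction time and $(|I|+T+1/\varepsilon)^D$ are both at most $2^{D'\ell}n^{O(1)}$. Let $\delta$ be the constant of ETH. Choose an integer $k\ge\max\{3,\,2(D'+1)/\delta\}$ and put $c=1/(300000\,k^5)$. Neither depends on $\kappa$. Then

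$$\kappa^{c/\varepsilon}\le e^{cd/\varepsilon}=e^{2\ell/3}\le2^\ell.$$

An algorithm as in Theorem 2.5 would decide 3-SAT in time $2^{(D'+1)\ell}n^{O(1)}\le2^{\delta n/2}n^{O(1)}$, contrary to ETH. This proves Theorem 2.5. ∎

Taking $k=n$ instead makes the reduction polynomial. So for any fixed $\kappa>1$, an algorithm polynomial in $|I|$, $T$ and $1/\varepsilon$ would imply P = NP.

## 7. Conclusion

For two-level MDPs with resets, and with an upper level that remembers its modes, the assumption of uncontrollable sojourn times admits no tolerance in exact optimization. Two arbitrarily close probabilities of keeping a single mode make the optimality of stationary policies undecidable. For accuracy $\varepsilon$, the decomposition of Wan and Cao extends with $\kappa^{O(1/\varepsilon)}$ lower-level MDPs per mode. Under ETH, the resulting exponent is of the right order for $1<\kappa\le2$.

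Two questions remain. We have not shown that the factor $\ln\kappa$ in the exponent is needed as $\kappa\to\infty$. Also, the number of lower-level MDPs does not depend on the time scale, but their horizon does, so our running time is polynomial in $T$ rather than in $\log T$.
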